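\documentclass[a4paper,11pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\alg}{\textsc{Stride}}
\newcommand{\ralg}{\textsc{RanStride}}
\newcommand{\free}{\texttt{FREE}}

\title{A short proof of the work bounds for fault-tolerant\\ preemptive scheduling on a shared channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ synchronous machines that must perform $n$ jobs of total length $L$ and maximum length $\alpha$. They communicate only through a shared channel without collision detection, and an adaptive adversary crashes up to $f<m$ of them. Algorithms must remain correct whenever one machine survives. The main theorem of Klonowski, Kowalski, Mirek and Wong says that, with preemption, the optimal work is $\Theta(L+H)$, where $H=m\sqrt L+m\min\{f,L\}+m\alpha$, and that work $L+\cO(H)$ is achievable deterministically. We give a short, self-contained proof. The algorithm is list scheduling with one added rule: the distance between checkpoints doubles after a success and is halved after a crash. The lower bound $\Omega(L+H)$ is proved directly, also for randomized algorithms. Its additive form $L+\Omega(H)$, read literally, turns out to fail for some parameters. Small changes to the algorithm give work $L+\cO(m\sqrt L+m\alpha+m\alpha\min\{f,n\})$ without preemption, and expected work $\cO(L+m\sqrt L+m\alpha)$ with preemption against a non-adaptive adversary.
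\end{abstract}

\section{Introduction}

We revisit the problem of performing jobs of arbitrary lengths on crash-prone machines connected by a multiple-access channel. The cost of an execution is its \emph{work}: each machine pays one unit for every round until it halts or crashes, whether it is busy or not. Klonowski, Kowalski, Mirek and Wong~\cite{KKMW} determined the order of the optimal work when jobs may be preempted. Our aim is a simpler proof of their theorem.

The difficulty is to decide how often to report progress. The channel carries one message per round, so frequent reports make machines wait. If reports are rare, a single crash sets a long job far back, and all machines pay for the delay. The theorem allows only $\cO(1)$ rounds of delay per crash, beyond a total allowance of $\cO(\sqrt L+\alpha)$ rounds. We show that a local rule of doubling and halving meets both demands.

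\subsection{Previous and related results}

Performing unit tasks in the presence of crashes is the \emph{Do-All} problem of Dwork, Halpern and Waarts~\cite{DHW}. Chlebus, Kowalski and Lingas~\cite{CKL} studied it on a shared channel. Without collision detection, they proved that the optimal work for $n$ unit tasks is $\Theta(n+m\sqrt n+m\min\{f,n\})$, and attained it with the algorithm \textsc{Two-Lists}. Weaker adversaries on the same channel are treated in~\cite{KKM}. For recent work on the round complexity of Do-All in a different model, the congested clique, see~\cite{FG}.

The closest work is~\cite{KKMW}, which extends~\cite{CKL} to jobs of arbitrary lengths. Its algorithm \textsc{ScaTri} packs pieces of jobs into triangular schedules of decreasing size and passes them to a black box modeled on \textsc{Two-Lists}. Its lower bound is deduced from two lower bounds of~\cite{CKL}. The same authors later considered partially ordered jobs and reported an optimal solution for chains~\cite{KKMW2}. Our statement numbers and comparisons refer to the arXiv text of~\cite{KKMW}.

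Several of our ingredients are known. The accounting of idle rounds is Graham's argument for list scheduling~\cite{Gra}. Doubling and halving a window is familiar from congestion control~\cite{Jac}. Our lower bound is a shortened form of the method of~\cite{CKL}, also used in~\cite[Section~4.1]{KKMW}. In particular, silencing lone transmitters and removing the performers of a rarely performed task are ideas from there. The election in Section~\ref{sec:rand} follows the procedure \textsc{Mix-And-Test} of~\cite{KKMW}, whose randomized algorithm is adapted from~\cite{KKM}. Our main contribution is the use of the doubling and halving rule for this problem, and its analysis in Lemma~\ref{lem:stride}.

\subsection{Our results}

Let $L$ be the total length of the jobs and $\alpha$ the maximum length. Throughout the paper,
\[
s=\sqrt L+\alpha, \qquad H=m\bigl(s+\min\{f,L\}\bigr).
\]
For the preemptive model with an adaptive $f$-bounded adversary we prove the following.
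\begin{itemize}
\item Every reliable algorithm, even a randomized one for oblivious jobs, can be forced to perform work at least $\max\{L,H/18\}$ (Theorem~\ref{thm:lower}).
\item A reliable deterministic algorithm that does not know $f$ performs work at most $L+15H$, even for non-oblivious jobs (Theorem~\ref{thm:upper}).
\end{itemize}
No outside result is used. The upper bound is Theorem~2 of~\cite{KKMW}, including the coefficient $1$ of $L$. The lower bound is Theorem~1 of~\cite{KKMW} in the form $\Omega(L+H)$ given in the conclusions of that paper. The theorem itself is written there as $L+\Omega(H)$. Our bound implies this additive form when $H\ge 36L$. We do not prove it for all parameters, because it is false in that generality (Section~\ref{sec:comp}).

The same analysis yields two further bounds. Without preemption, work $L+\cO(ms+m\alpha\min\{f,n\})$ suffices against the adaptive adversary; for $f\ge1$ this implies Theorem~3 of~\cite{KKMW}. With preemption, expected work $\cO(L+ms)$ suffices against the non-adaptive adversary, which is the bound of their Theorem~4.

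\subsection{Paper structure}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:pre} contains the whole proof of the main theorem. Sections~\ref{sec:non} and~\ref{sec:rand} derive the two further bounds. Section~\ref{sec:comp} compares proofs and statements with~\cite{KKMW}, and Section~\ref{sec:concl} concludes.

\section{Technical preliminaries}\label{sec:prelim}

We use the model of~\cite{CKL,KKMW}.

\subsection{Machines and communication}

Machines $1,\dots,m$ start together and operate in rounds $1,2,\dots$. A machine is \emph{active} until it crashes or halts. In each round an active machine may process one unit of a job and may transmit, and at the end of the round it may halt. If exactly one machine transmits, all active machines, the sender included, hear its message. Otherwise they hear silence.

The channel is the only source of information about the other machines. Thus the actions of a machine are determined by its identifier, the input, the random bits and what it has heard.

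\subsection{Adversaries and work}

An $f$-bounded adversary, where $0\le f<m$, permanently crashes at most $f$ machines. An \emph{adaptive} adversary acts online. It sees the random choices, and it may crash a machine that is about to transmit. A \emph{non-adaptive} adversary fixes the victims and their crash times before the execution. The \emph{work} is the sum, over all machines, of the number of rounds in which the machine is active.

\subsection{Jobs and reliability}

The $n\ge1$ jobs and their positive integer lengths are known to all machines. A job of length $\ell$ is a chain of $\ell$ unit \emph{tasks}; a task counts as performed only if its predecessor was performed in an earlier round. Jobs are independent and repetition is harmless.

With \emph{preemption}, a job may be interrupted and continued by any machine. For an \emph{oblivious} job it is enough that the earlier tasks have been performed. A \emph{non-oblivious} job can be continued only from a state reported on the channel; as in~\cite{KKMW}, such a report takes one transmission. Without preemption, an interrupted job must be started afresh.

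An algorithm is \emph{reliable} if, in every execution in which some machine does not crash, all jobs are performed and every machine halts or crashes. Reliability therefore concerns up to $m-1$ crashes, while $f$ enters only the bound on work.

\begin{fact}\label{fact:halt}
When a machine halts in an execution of a reliable algorithm, all tasks have already been performed.
\end{fact}

\begin{proof}
Otherwise, crashing all other machines at that moment violates reliability.
\end{proof}

\section{Preemptive model}\label{sec:pre}

We prove the lower bound for oblivious jobs and the upper bound for non-oblivious jobs, so both bounds hold for both kinds.

\subsection{Lower bound}

Fix a reliable algorithm and an outcome of all its random bits. The machines may share these bits, so the argument also covers a central controller that observes the machines through the channel.

\begin{lemma}\label{lem:early}
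If, in any execution, a machine halts after $t$ rounds, then $t\ge\alpha$ and $t\ge\sqrt{L/3}$.
\end{lemma}

\begin{proof}
Fact~\ref{fact:halt}, applied to the longest job, gives $t\ge\alpha\ge1$. Mark the halting machine. For each of the first $t$ rounds, also mark two of its transmitters, or all of them if there are fewer than two. Now rerun the execution with the unmarked machines crashed at the start and the other crashes unchanged.

By induction on the rounds, the marked machines act as before up to round $t$: a round without transmitters still has none, a lone transmitter is still alone, and a collision is still a collision. So the same machine halts after $t$ rounds, although at most $2t+1$ machines took part. Fact~\ref{fact:halt} gives $L\le(2t+1)t\le3t^2$.
\end{proof}

\begin{lemma}\label{lem:silent}
Let $t=\lfloor\min\{f,L\}/6\rfloor$. Let $\cE$ be the execution in which a machine is crashed exactly when it is about to transmit alone in one of the first $t$ rounds. Then at least $m/2$ machines are still active after round $t$ of $\cE$.
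\end{lemma}

\begin{proof}
The first $t$ rounds of $\cE$ contain at most $mt$ machine steps, so there is a task $\tau$ that at most $mt/L$ machines try to perform in these rounds. Define an execution $\cE'$ as follows. Crash those machines at the start, and repeat the crashes of $\cE$. If in one of the first $t$ rounds this leaves exactly one machine about to transmit, crash it too. The total number of crashes in $\cE'$ is at most
\[
mt/L+2t\le m/6+m/3=m/2 .
\]
The first $t$ rounds are silent in both executions, so during these rounds each machine acts in $\cE'$ as in $\cE$ until it is crashed. Hence $\tau$ is not performed in $\cE'$ by round $t$, and by Fact~\ref{fact:halt} no machine has halted in $\cE'$ by then. The at least $m/2$ machines not crashed in $\cE'$ are thus active after round $t$ in $\cE'$, and so also in $\cE$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every set of oblivious jobs with preemption and every $0\le f<m$, the adaptive $f$-bounded adversary can force any reliable algorithm to perform work at least $\max\{L,H/18\}$, for every outcome of its random bits.
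\end{theorem}

\begin{proof}
Each task costs a unit of work, which gives the bound $L$. The adversary produces the execution $\cE$ of Lemma~\ref{lem:silent}, using at most $t\le f$ crashes. At least $m/2$ machines are active after round $t$, and none of them ever crashes. If one of them halts after $T$ rounds, then $T\ge t+1>\min\{f,L\}/6$. By Lemma~\ref{lem:early}, also $T\ge\alpha$ and $T\ge\sqrt L/2$. Thus $9T\ge\min\{f,L\}+\alpha+\sqrt L=H/m$, and the work is at least $H/18$.
\end{proof}

\subsection{Algorithm \alg}

Scan the jobs in order and group them into \emph{bundles}, ending a bundle as soon as its total length reaches $\sqrt L$. The last bundle may be shorter. There are fewer than $\sqrt L+1\le s$ bundles, and each has length at most $s$. We view a bundle as one chain of tasks, obtained by concatenating its jobs.

Each bundle has a \emph{confirmed} prefix, initially empty, and is \emph{finished} when all its tasks are confirmed. It also has a positive integer \emph{stride} $\sigma$, initially equal to its length. In an \emph{attempt}, one machine, called the \emph{owner}, is asked to perform the next $\sigma$ unconfirmed tasks, or all remaining ones if there are fewer. The \emph{length} $x$ of the attempt is the number of these tasks. The attempt is \emph{in progress} for $x$ rounds, starting with the round in which it is opened, even if its owner has crashed. After that it is \emph{due}, until the owner is called on to report. Algorithm~\ref{alg:stride} gives the details; all choices are made by smallest index.

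\begin{algorithm}[ht]
$\free:=$ the set of all participating machines\;
\For{each round, until all bundles are finished}{
  \While{$\free\ne\emptyset$ and some unfinished bundle has no open attempt}{
    remove a machine from \free\ and open an attempt for it on that bundle\;
  }
  the owner of each attempt in progress performs its next task\;
  \If{some attempt is due}{
    close one due attempt; its owner transmits the state it has reached\;
    \eIf{the report is heard (a success)}{
      confirm the tasks of the attempt; return the owner to \free\;
      $\sigma:=2\sigma$ for this bundle\;
    }{
      discard the owner (a failure)\;
      $\sigma:=\lceil\sigma/2\rceil$ for this bundle\;
    }
  }
}
halt\;
\caption{\alg; every machine keeps its own copy of the schedule}
\label{alg:stride}
\end{algorithm}

The schedule depends only on the input and on what was heard, so all active machines agree on it. There are no collisions. Hence an attempt fails only if its owner has crashed, and since that owner is then discarded, there are at most $f$ failures. A job is continued only from a reported state, as non-oblivious jobs require.

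The following lemma is the heart of the proof.

\begin{lemma}\label{lem:stride}
Consider a bundle of length $\lambda$ at a moment when $c$ of its attempts have failed. Its closed attempts number at most $2c+1$ and have total length at most $5\lambda+c$.
\end{lemma}

\begin{proof}
Call a success \emph{partial} if it does not finish the bundle. Its length is $x=\sigma<\lambda$. If it is preceded by $u$ successes and $c'$ failures, then $\sigma\ge\lambda2^{u-c'}$, and so $u+1\le c'\le c$. There are therefore at most $c$ partial successes, besides the $c$ failures and at most one final success.

The successes have total length at most $\lambda$. A partial success raises the stride by its own length. So, until the bundle is finished, the stride starts at $\lambda$ and gains at most $\lambda$ in total. A failure of length $x\le\sigma$ lowers the stride by $\lfloor\sigma/2\rfloor\ge(x-1)/2$. As the stride stays positive,
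\[
\sum_{\text{failures}}\frac{x-1}{2}\le2\lambda .
\]
The failures thus have total length at most $4\lambda+c$.
\end{proof}

A round is \emph{productive} for a machine if the machine performs in it a task of an attempt that later succeeds. Every task is confirmed only once, so productive rounds contribute at most $L$ to the work.

\begin{lemma}\label{lem:machine}
Suppose that at most $f$ of the machines participating in \alg\ crash, possibly before the start, and that at least one does not. Then the algorithm finishes all bundles, and each participant is active in at most $7s+3f$ unproductive rounds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stride}, at most $s+2f$ attempts are ever closed. A machine that does not crash is never discarded, so while a bundle is unfinished there is an open attempt in every round, and attempts keep being closed. Hence all bundles are finished. Let $B$ be the bundle finished last.

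Fix a participant $v$. An unproductive round in which $v$ is active is of one of three kinds.
\begin{itemize}
\item \emph{Some attempt is due.} Then an attempt is closed. There are at most $s+2f$ such rounds.
\item \emph{No attempt is due, and $v$ owns an attempt in progress.} This attempt will fail, since the round is unproductive. Machine $v$ owns at most one failed attempt, so there are at most $s$ such rounds.
\item \emph{No attempt is due, and $v$ remains in \free.} Then every unfinished bundle, in particular $B$, has an attempt in progress. By Lemma~\ref{lem:stride} applied to $B$, there are at most $5s+f$ such rounds. \qedhere
\end{itemize}
\end{proof}

So \alg\ is reliable and performs work at most $L+m(7s+3f)$. To replace $f$ by $\min\{f,L\}$ we use a \emph{deadline}: every machine still active after round $L$ leaves the algorithm, performs all jobs alone from scratch, and halts. The deadline preserves reliability. It bounds the work by $2mL$. It also at most doubles the work, because a machine that spends up to $L$ extra rounds has already spent $L$.

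\begin{theorem}\label{thm:upper}
For non-oblivious jobs with preemption, \alg, with the deadline added when $L<m$, is reliable and performs work at most
\[
L+15H=L+\cO\bigl(m\sqrt L+m\min\{f,L\}+m\alpha\bigr)
\]
against the adaptive $f$-bounded adversary, for every $0\le f<m$.
\end{theorem}

\begin{proof}
If $L\ge m$, then $f=\min\{f,L\}$ and the work is at most $L+7H$. Let $L<m$. If $f>L$, the work is at most $2mL\le2H$. If $f\le L$, it is at most $2L+14ms+6mf$, which is at most $L+15H$ because $L\le ms$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the main theorem.

\begin{corollary}
With preemption, the optimal work of reliable algorithms against the adaptive $f$-bounded adversary is $\Theta(L+m\sqrt L+m\min\{f,L\}+m\alpha)$. This holds for deterministic and for randomized algorithms, and for oblivious and for non-oblivious jobs.
\end{corollary}

\section{Non-preemptive model}\label{sec:non}

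Without preemption, we round attempts up to whole jobs. An attempt now consists of the shortest initial run of unconfirmed jobs of the bundle whose total length is at least $\sigma$. If there is no such run, it consists of all unconfirmed jobs of the bundle.

\begin{theorem}\label{thm:non}
Without preemption, this version of \alg, with the deadline added when $n<m$, is reliable and performs work at most $L+15m\bigl(\sqrt L+\alpha+\alpha\min\{f,n\}\bigr)$ against the adaptive $f$-bounded adversary, for every $0\le f<m$.
\end{theorem}

\begin{proof}
A partial success now has $\sigma\le x<\lambda$, so it raises the stride by at most its length. A failure has $x\le\sigma-1+\alpha$, so it lowers the stride by at least $(x-\alpha)/2$. The proof of Lemma~\ref{lem:stride} then gives at most $2c+1$ attempts, of total length at most $5\lambda+\alpha c$. The proof of Lemma~\ref{lem:machine} gives reliability and work at most $L+m(7s+3\alpha f)$.

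This settles the case $n\ge m$. If $n<m$, then $L\le n\alpha\le ms$. With the deadline, the work is at most $2mL\le2m\alpha n$, which suffices for $f>n$. It is also at most $2L+14ms+6m\alpha f$, which suffices for $f\le n$.
\end{proof}

\section{Towards randomized solutions}\label{sec:rand}

We return to the preemptive model. Against a non-adaptive adversary, the dependence on $f$ can be removed by running \alg\ on a small elected committee.

\subsection{Algorithm \ralg}

Put $k=\lceil\sqrt L\rceil\le s$ and $q=22k$. For $N=m,m/2,m/4,\dots$, as long as $N\ge q$, the machines execute a \emph{stage} with two parts.
\begin{enumerate}
\item In each of $q$ rounds, every machine not yet heard in this stage transmits its identifier with probability $1/N$, independently of everything else.
\item For $\lceil74s\rceil$ rounds, the machines that were heard, if any, run Algorithm~\ref{alg:stride} from scratch while the others listen. If all bundles are finished, everybody halts.
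\end{enumerate}
If no stage finishes the jobs, Algorithm~\ref{alg:stride} is run from scratch with all $m$ machines. The deadline is added to the procedure as a whole.

\begin{theorem}\label{thm:rand}
For non-oblivious jobs with preemption, \ralg\ is reliable and performs expected work $\cO(L+m\sqrt L+m\alpha)$ against every non-adaptive $f$-bounded adversary with $f<m$.
\end{theorem}

\begin{proof}
A machine that does not crash halts within $2L$ rounds, and only when all jobs are done. So the algorithm is reliable.

First ignore the deadline. The crash times and the stage boundaries are fixed in advance. Call a stage \emph{critical} if it is the first one at whose end more than $N/2$ machines are uncrashed, where $N$ is its parameter. Every stage up to and including the critical one, or every stage if none is critical, starts with at most $N$ uncrashed machines. Together these stages cost at most $2m(q+\lceil74s\rceil)=\cO(ms)$.

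If no stage is critical, the final run starts with at most $\min\{m,q\}$ active machines. By Lemma~\ref{lem:machine} it costs at most $L+\min\{m,q\}(7s+3m)=L+\cO(ms)$.

Otherwise, call the machines that survive the critical stage \emph{good}. While fewer than $k$ good machines have been heard in that stage, at least $N/2-k\ge N/4$ of the at most $N$ competitors are good. Whatever happened earlier, a new good machine is then heard in the next election round with probability at least
\[
\frac N4\cdot\frac1N\Bigl(1-\frac1N\Bigr)^{N-1}\ge\frac1{4e}>\frac1{11}.
\]
So fewer than $k$ good machines are heard with probability at most $\Pr[X<k]$, where $X$ is binomial with parameters $22k$ and $1/11$. This variable has mean $2k$ and variance at most $2k$, so Chebyshev's inequality gives $\Pr[X<k]\le2/k$.

Suppose that at least $k$ good machines are heard. Let $D$ be the duration of the committee's run if it were allowed to finish, with no crashes after the end of the stage. The committee has at most $q$ members, and $k$ of them are active throughout. Lemma~\ref{lem:machine} gives $kD\le L+k(7s+3q)$, whence $D\le74s$. So everybody halts within the critical stage.

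Thus the work is $\cO(L+ms)$ except with probability at most $2/k$. The deadline at most doubles this bound, and it limits the contribution of the exceptional event to $2mL\cdot2/k\le4m\sqrt L$.
\end{proof}

\section{Comparison}\label{sec:comp}

\paragraph{The proofs.}
The preemptive upper bound of~\cite{KKMW} uses a black box for performing tasks, a layered packing of jobs into triangles, logarithmically many epoch lengths, and three regimes determined by the numbers of remaining jobs and tasks. \alg\ has no subroutine and no epochs, and it groups the jobs only once. Lemma~\ref{lem:stride} controls both the number of reports and the delay that crashes inflict on any one chain, and the rest is the usual count for list scheduling. For the lower bound, Lemmas~\ref{lem:early} and~\ref{lem:silent} replace the two results quoted from~\cite{CKL}. Taking $\alpha=1$ reproves the tight bound of~\cite{CKL} for the channel without collision detection.

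\paragraph{The additive lower bound.}
If $H\ge36L$, Theorem~\ref{thm:lower} gives work at least $H/18\ge L+H/36$. However, no constant $\gamma>0$ makes $L+\gamma H$ a lower bound for all parameters. Take $f=0$ and $n=m$ jobs, each of length $\alpha\ge m$. Machine $i$ performs job $i$, and then the machines transmit one after another. If all $m$ are heard, they halt. Otherwise each survivor performs all jobs alone and halts. This algorithm is reliable, and without crashes its work is $L+m^2$. On the other hand $H\ge m\alpha$, and $\alpha/m$ can be arbitrarily large.

\paragraph{The non-preemptive bounds.}
Since $L\ge n$, we have $\sqrt L\le\frac Ln\sqrt n$. For $f\ge1$, Theorem~\ref{thm:non} therefore implies the bound $L+\cO(\frac Lnm\sqrt n+\alpha m\min\{f,n\})$ of~\cite[Theorem~3]{KKMW}. For $f=0$ our bound has the extra term $m\alpha$, which is necessary by Theorem~\ref{thm:lower}.

We do not reprove the non-preemptive lower bounds of~\cite[Section~4.1]{KKMW}. Their term $\frac Lnm\sqrt n$ is derived for algorithms whose transmissions are $L/n$ rounds apart, and it does not hold for all algorithms. The algorithm in the previous example uses no preemption and has work at most $2m\alpha$ without crashes, whereas that term equals $m^{3/2}\alpha$.

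\section{Conclusions}\label{sec:concl}

List scheduling attains the optimal order of work for preemptive jobs on a shared channel against an adaptive adversary, provided that each chain doubles its stride after a success and halves it after a failure. Under this rule a crash costs at most two extra reporting rounds. The time a chain loses to failed attempts is at most four times its length, plus one round per crash.

Without preemption, Theorems~\ref{thm:lower} and~\ref{thm:non} differ only in the term that depends on crashes: $m\min\{f,L\}$ against $m\alpha\min\{f,n\}$. We leave open the exact dependence of this term on the job lengths.

\end{document}
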